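# Probe Scheduling by Random Scaling: A Short Proof of the Logarithmic Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Silent failures in a network are detected by repeatedly running tests, each of which checks a subset of the elements. Cohen, Hassidim, Kaplan, Mansour, Raz and Tzur showed how to replace independent random probing by a fixed schedule. If each element belongs to at most $\ell$ tests, their schedule loses a factor $O(\log \ell)$ on the weighted sum of worst-case detection times, and simultaneously a constant factor on the weighted sum of average detection times.

We give a short proof of this theorem. The frequency of each test is divided by an independent uniform integer from $\{1,\dots,\ell\}$. The worst case for an element can then be bounded using a single one of its tests, and the logarithm arises as a harmonic sum. Combined with a standard sampling argument, this gives a cyclic schedule that meets both bounds. The same construction gives their $O(\log \ell+\log n)$ bound for the weighted maximum over $n$ elements, and it can be carried out in deterministic polynomial time.

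## 1. Introduction

A network element may fail without reporting it. To notice such a failure, a monitor keeps sending probes, each of which traverses some of the elements. One option is to draw every probe independently from a fixed distribution. Such a *memoryless* schedule is easy to optimize, but it bounds detection times only in expectation. A *deterministic* schedule gives hard bounds, and the question is how much these cost.

Cohen et al. [1] answered this question with their R-Tree schedules. Their main result (Theorem 5.1 of [1]) is an efficient construction of a deterministic schedule with two simultaneous guarantees. Its weighted sum of worst-case detection times is within $O(\log\ell)$ of the memoryless optimum, and its weighted sum of average detection times is within a constant of it. Here $\ell$ is the largest number of tests that contain one element.

An example shows both the difficulty and our way around it. Suppose an element belongs to $\ell$ tests, each of frequency $q$. Memoryless probing reaches it in expected time $1/(\ell q)$. It is easy to run each test every $O(1/q)$ steps, but the $\ell$ tests might then be bunched together, leaving a gap of order $1/q$.

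Now divide the frequency of every test in the instance by its own random integer from $\{1,\dots,\ell\}$. The expected total frequency drops to about $(\ln \ell)/\ell$. With probability more than $1/2$, however, one of the $\ell$ tests of our element is divided by $1$. After renormalization, that test alone has frequency about $\ell q/\ln\ell$, and bunching no longer matters.

The proof in [1] prevents bunching by placing the tests at random in a binary tree. Since the placements are dependent, it uses negative correlation to bound the probability that a time interval is missed. For each element it then discards the rare tests, passes to a truncated tree with a shorter cycle, takes a union bound over the intervals of that cycle, and sums the resulting tail. We replace this analysis by two expectations involving independent integers (Lemma A.1), in which neither time nor the tree appears. The bound on average detection times comes from devoting every second probe to a repeated sample of the memoryless schedule.

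Sections 2 and 3 describe the model and the memoryless benchmark. Section 4 states the theorems and gives the construction, which is analyzed in Appendix A. Section 5 removes the random choices, and Section 6 discusses earlier work. No result of [1] is used in the proofs.

## 2. Model

An instance has $n$ elements with positive rational weights $p_e$, and $m$ tests $s_1,\dots,s_m$, which are nonempty sets of elements. Each element belongs to at least one and at most $\ell$ tests, so $m\le n\ell$. We write $[k]=\{1,\dots,k\}$ and $H_\ell=\sum_{k=1}^{\ell}1/k\le 1+\ln\ell$.

A deterministic schedule is an infinite sequence $\sigma=\sigma_1,\sigma_2,\dots$ of tests. The *detection time* of element $e$ at time $t$ is

$$T(e,t)=\min\{k\ge1 : e\in s_{\sigma_{t+k-1}}\}.$$

The detecting probe is counted, as in the memoryless formulas of [1]. For a stochastic schedule, $T(e,t)$ is the expectation of this number.

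### 2.1 Objectives

The worst-case and average detection times of $e$ are

$$\mathsf M_t[e]=\sup_t T(e,t),\qquad \mathsf E_t[e]=\lim_{h\to\infty}\frac1h\sum_{t=1}^h T(e,t).$$

In the notation of [1], the objectives we bound are

$$\mathsf E_e\mathsf M_t=\sum_e p_e\mathsf M_t[e],\qquad \mathsf E_e\mathsf E_t=\sum_e p_e\mathsf E_t[e],\qquad \mathsf M_e\mathsf M_t=\max_e p_e\mathsf M_t[e].$$

A schedule is *valid* if all $\mathsf M_t[e]$ and $\mathsf E_t[e]$ exist and are finite, and every test has a limiting frequency. A cyclic schedule that covers all elements is valid.

## 3. Memoryless schedules

For a distribution $\boldsymbol q$ on the tests, let $Q_e=\sum_{i:\,e\in s_i}q_i$. If probes are drawn independently from $\boldsymbol q$, the wait for $e$ is geometric with mean $1/Q_e$. Hence the two sum objectives equal $\mathrm{SUM}[\boldsymbol q]$ and the maximum objective equals $\mathrm{MAX}[\boldsymbol q]$, where

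$$\mathrm{SUM}[\boldsymbol q]=\sum_e \frac{p_e}{Q_e},\qquad \mathrm{MAX}[\boldsymbol q]=\max_e\frac{p_e}{Q_e}.$$

Minimizing SUM is a convex program. Minimizing MAX amounts to maximizing $\min_e Q_e/p_e$, which is a linear program. Standard methods solve both in polynomial time to within any fixed factor greater than $1$, which is all we need.

The *D2M ratio* of a deterministic schedule is its objective value divided by the memoryless optimum. The next lemma, from [1], shows that the approximation ratio is at most twice the D2M ratio. It serves only to interpret the results, and we prove it in Appendix B for completeness.

**Lemma 3.1.** *For each of the three objectives, every valid schedule has value at least half the memoryless optimum.*

## 4. Scaled tree schedules

Fix a rational distribution $\boldsymbol q$ with $Q_e>0$ for all $e$, and put $S=\mathrm{SUM}[\boldsymbol q]$.

**Theorem 4.1.** *Given the instance and $\boldsymbol q$, one can construct in expected polynomial time a cyclic deterministic schedule, with cycle length less than $8m$, such that*

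$$\mathsf E_e\mathsf M_t\le 64H_\ell\,S\qquad\text{and}\qquad \mathsf E_e\mathsf E_t\le 4S .$$

**Theorem 4.2.** *The same schedule satisfies, for every element $e$,*

$$\mathsf M_t[e]\le \frac{4\log_2 n+2\log_2\ell+12}{Q_e}.$$

When $\boldsymbol q$ minimizes SUM, Theorem 4.1 gives one schedule with D2M ratio $O(\log\ell)$ for $\mathsf E_e\mathsf M_t$ and $O(1)$ for $\mathsf E_e\mathsf E_t$. This is Theorem 5.1 of [1]. When $\boldsymbol q$ minimizes MAX, Theorem 4.2 gives D2M ratio $O(\log\ell+\log n)$ for $\mathsf M_e\mathsf M_t$. This is Theorem 5.2 of [1].

Let $N$ be the least power of two with $N\ge 2m$, so that $N<4m$. The schedule is made from two sequences of $N$ tests, both read cyclically. A positive number divided by $0$ is taken to be $\infty$.

### 4.1 Tree schedules

We use the classical packing of periods that are powers of two.

**Lemma 4.3.** *Given a distribution $\boldsymbol r$ on the tests, one can efficiently construct a cyclic sequence $A$ of length $N$ and integers $d_i\le\min\{4/r_i,\,N\}$ such that any $d_i$ consecutive entries of $A$ include test $i$.*

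*Proof.* Let $d_i$ be the least power of two that is at least $\min\{2/r_i,\,N\}$. Then $d_i\le 4/r_i$, $d_i$ divides $N$, and

$$\sum_i \frac1{d_i}\le\sum_i\Big(\frac{r_i}2+\frac1N\Big)\le 1 .$$

In order of nondecreasing $d_i$, give test $i$ any free residue class of positions modulo $d_i$. One exists, because the positions already taken form a union of classes modulo $d_i$ and make up at most a fraction $1-1/d_i$ of all positions. Fill any remaining positions arbitrarily. ∎

### 4.2 Scaling, sampling and interleaving

**Step 1: scale.** Draw $K_1,\dots,K_m$ independently and uniformly from $[\ell]$, and set

$$R=\sum_i \frac{q_i}{K_i},\qquad r_i=\frac{q_i}{K_iR}.$$

Repeat until

$$\sum_e p_e\min_{i:\,e\in s_i}\frac1{r_i}\le 8H_\ell\,S. \tag{1}$$

Let $A$ be the sequence that Lemma 4.3 gives for $\boldsymbol r$.

**Step 2: sample.** Draw tests $B_1,\dots,B_N$ independently from $\boldsymbol q$. For $t\in[N]$, read $B$ cyclically from position $t$, and let $G(e,t)$ be the number of entries up to and including the first that contains $e$. If no entry contains $e$, let $G(e,t)=N$. With $\lambda=\lceil\log_2(4nN)\rceil$, repeat until both of the following hold:

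$$\frac1N\sum_{t=1}^N\sum_e p_e\,G(e,t)\le 2S, \tag{2}$$

$$G(e,t)\le\lceil \lambda/Q_e\rceil\quad\text{for all } e \text{ and all } t\in[N]. \tag{3}$$

**Step 3: interleave.** Output the schedule that cycles through

$$A_1,B_1,A_2,B_2,\dots,A_N,B_N.$$

Appendix A shows that each trial succeeds with constant probability, and that conditions (1), (2) and (3) give the three claimed bounds.

## 5. Extension to a deterministic construction

The construction above, like that of [1], uses random choices to find a fixed schedule. Since our choices are independent, the method of conditional expectations [10] applies directly. It also improves the constant. The proof is in Appendix B.

**Theorem 5.1.** *Given the instance and a rational distribution $\boldsymbol q$ with all $Q_e>0$, a schedule satisfying Theorems 4.1 and 4.2, with $16H_\ell$ in place of $64H_\ell$, can be constructed in deterministic polynomial time.*

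## 6. Related work

The model, the memoryless programs, and the asymptotic bounds of Theorems 4.1 and 4.2 are due to Cohen et al. [1]. They also give instances on which the factor $\log\ell$ is necessary. Their analysis has two features that are not part of their theorem statements and that we do not reproduce. Their output is a single tree schedule, and their intermediate estimate for an element uses that element's own number of tests in place of $\ell$.

Lemma 4.3 is a form of Kraft's inequality. It is standard in pinwheel scheduling [2] and in the tree schedules of Bar-Noy et al. [3, 4], and it underlies [1] as well.

Dividing weights by independent uniform variables is the basic step of priority sampling, due to Duffield, Lund and Thorup [5], and of precision sampling, due to Andoni, Krauthgamer and Onak [6]. The latter has the tradeoff we use: the largest scaled terms reflect the sum, while the total grows by a logarithmic factor. Estimating a sum from a minimum of random ranks appears earlier in work of Cohen [7]. Lemma A.1 is an elementary discrete form of this idea. The contribution here is its application to probing frequencies, where it makes the placement of tests irrelevant to the $O(\log\ell)$ bound.

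Step 2 is not new. Cycling through a run of the memoryless schedule is used for the time-averaged objectives in [1, Lemma 4.5]. For the maximum objective, Cicerone et al. [8] obtained a randomized $O(\log n)$ approximation. Mendoza-Cadena, Merino, Nielsen and Schewior [9] analyze a repeated random sequence interleaved with a round robin, and also give a deterministic $O(\log n)$ algorithm. Our proof of Theorem 4.2 is essentially that probabilistic argument, with $A$ serving as the round robin. Those results lose a factor that depends on $n$, so they do not give Theorem 4.1.

## Conclusion

After a random scaling of the frequencies, one test per element is enough to bound the weighted sum of worst-case detection times, at the cost of a factor $O(H_\ell)$. An arbitrary tree schedule for the scaled frequencies, interleaved with a repeated sample, then gives both R-Tree theorems of [1], with explicit constants and a cycle of length $O(m)$.

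## Appendix A. Analysis of scaled tree schedules

**Lemma A.1.** *A trial of Step 1 satisfies (1) with probability at least $1/2$.*

*Proof.* Let $Y_e=\min_{i:\,e\in s_i}K_i/q_i$ and $W=\sum_e p_eY_e$. The left side of (1) equals $RW$. Since $\mathbb E[1/K_i]=H_\ell/\ell$, we have

$$\mathbb E R=H_\ell/\ell .$$

For real $y\ge0$,

$$\Pr[K_i>y]=\max\{0,\,1-\lfloor y\rfloor/\ell\}\le\exp\big((1-y)/\ell\big).$$

Take $y=xq_i$ and multiply over the at most $\ell$ tests that contain $e$. This gives $\Pr[Y_e>x]\le\exp(1-xQ_e/\ell)$, and therefore

$$\mathbb E Y_e\le\int_0^\infty\min\{1,\ \exp(1-xQ_e/\ell)\}\,dx=\frac{2\ell}{Q_e}.$$

Thus $\mathbb EW\le2\ell S$. By Cauchy–Schwarz, $\mathbb E\sqrt{RW}\le\sqrt{\mathbb ER\cdot\mathbb EW}\le\sqrt{2H_\ell S}$. Markov's inequality for $\sqrt{RW}$ now gives $\Pr[RW>8H_\ell S]\le1/2$. ∎

**Lemma A.2.** *A trial of Step 2 satisfies (2) and (3) with probability at least $1/4$.*

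*Proof.* For every integer $k\ge0$,

$$\Pr[G(e,t)>k]\le(1-Q_e)^k.$$

Indeed, for $k<N$ the event says that $k$ independent entries miss $e$, and for $k\ge N$ it is impossible.

Summing over $k$ gives $\mathbb E\,G(e,t)\le1/Q_e$, so (2) fails with probability at most $1/2$ by Markov's inequality. Taking $k=\lceil\lambda/Q_e\rceil$ shows that each of the $nN$ pairs $(e,t)$ violates (3) with probability at most $\exp(-\lambda)\le1/(4nN)$. So (3) fails with probability at most $1/4$. ∎

**Proof of Theorem 4.1.** Conditions (1)–(3) can be checked in polynomial time, so by the two lemmas the construction takes expected polynomial time. The cycle has length $2N<8m$.

Any $2k$ consecutive probes include $k$ consecutive entries of $A$. Hence Lemma 4.3 gives

$$\mathsf M_t[e]\le 2\min_{i:\,e\in s_i}d_i\le\min\Big\{\min_{i:\,e\in s_i}\frac8{r_i},\ 2N\Big\}. \tag{4}$$

Together with (1), this gives $\mathsf E_e\mathsf M_t\le64H_\ell S$.

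Next, for $t\in[N]$ and $\tau\in\{2t-1,2t\}$, the $2k$ probes starting at time $\tau$ include $B_t,\dots,B_{t+k-1}$. Therefore

$$T(e,\tau)\le 2G(e,t), \tag{5}$$

where the case $G(e,t)=N$ follows from (4). Averaging over the cycle and using (2) gives $\mathsf E_e\mathsf E_t\le4S$. ∎

**Proof of Theorem 4.2.** By (5), (3) and $Q_e\le1$, we have $\mathsf M_t[e]\le2(\lambda+1)/Q_e$. Since $N<4m\le4n\ell$, we have $\lambda\le2\log_2n+\log_2\ell+5$. ∎

## Appendix B. Deferred proofs

Neither proof in this appendix is needed for Theorems 4.1 and 4.2.

### B.1 Proof of Lemma 3.1

Let $\boldsymbol q$ be the limiting frequencies of a valid schedule. The probability that $e$ is covered in $k$ given consecutive probes is at most the expected number of those probes that contain $e$. Averaged over starting times, this expected number tends to $kQ_e$. Summing the tail probabilities of the detection time gives

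$$\mathsf M_t[e]\ge\mathsf E_t[e]\ge\sum_{k\ge0}\max\{0,1-kQ_e\}\ge\int_0^\infty\max\{0,1-xQ_e\}\,dx=\frac1{2Q_e}.$$

Taking the weighted sum or maximum over $e$ bounds the objective below by $\mathrm{SUM}[\boldsymbol q]/2$ or $\mathrm{MAX}[\boldsymbol q]/2$, respectively. ∎

### B.2 Proof of Theorem 5.1

For Step 1, use the notation of Lemma A.1 and let

$$Z=\frac{\ell R}{H_\ell}+\frac{W}{2\ell S},$$

so that $\mathbb EZ\le2$. Fix $K_1,\dots,K_m$ in turn, each time choosing a value that minimizes the conditional expectation of $Z$.

These expectations can be computed exactly in polynomial time. For $R$ this follows from linearity. Each $Y_e$ takes at most $\ell^2$ values, and its conditional tail probabilities are products of those of the variables $K_i/q_i$.

At the end $Z\le2$, so the product of its two terms is at most $1$. That is, $RW\le2H_\ell S$, and (1) holds with $2$ in place of $8$.

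For Step 2, let $Z'$ be the left side of (2) divided by $2S$, plus the number of pairs $(e,t)$ that violate (3). The proof of Lemma A.2 gives $\mathbb EZ'\le3/4$. Fix $B_1,\dots,B_N$ in the same way. For $k<N$, the conditional probability that $G(e,t)>k$ is a product of $k$ factors, each equal to $0$, $1$ or $1-Q_e$. So the conditional expectation of $Z'$ can also be computed in polynomial time. At the end $Z'<1$, which implies (2) and (3).

The proofs of Theorems 4.1 and 4.2 now apply, with $16H_\ell$ in place of $64H_\ell$. ∎
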